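# Sharper Error Bounds for Coarse-to-Fine Inference without Correlation Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-fine probabilistic inference (CFPI) saves work by fixing the atoms that a coarse model finds nearly certain. Its error bound, due to Kiddon and Domingos (2011), is linear in the number of pruned atoms and exponential in the number of ground features. Under the same hypotheses we halve the exponent, and we show that both dependences are necessary in the worst case. We then remove both by letting the weights of unit clauses vary. Let $\eta$ be the pruning threshold plus the error of the base inference algorithm, and suppose that the other atoms and the weight errors have a bounded effect on the log-odds of each pruned atom. The average marginal of any set containing a constant fraction of the atoms then has error $O(\eta+\sqrt{\eta/\theta})$, for all shifts of that set's unit weights outside a set of measure $\theta$. This is a per-atom bound when the atoms are symmetric and are treated alike. In attractive models with bounded interactions, each atom has error $O(\eta+\eta/\theta)$ outside a set of uniform shifts of measure $\theta$. The rates $\sqrt{\eta/\theta}$ and $\eta/\theta$ are optimal. Finally, some change of at most $s$ in each unit weight makes the root-mean-square error $O(\eta+\sqrt{\eta/s})$, without symmetry or attractiveness. None of these bounds assumes correlation decay.

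## Introduction

A short first-order probabilistic model can define an enormous ground network. Lifted inference copes with this by processing interchangeable objects together (Singla and Domingos 2008). Coarse-to-fine methods save further work by letting cheap models settle the easy variables before expensive models are consulted (Petrov and Klein 2007; Weiss and Taskar 2010). Kiddon and Domingos (2011) combined the two ideas in CFPI, which descends a type hierarchy and prunes atoms whose marginals are within a threshold $\gamma$ of 0 or 1. They observed large speedups and almost no loss of accuracy at $\gamma=0.01$. However, at that threshold their main theorem says nothing about the remaining atoms once a hundred have been pruned. It also grows exponentially with the weight error summed over the whole network.

Later analyses of approximate models do not close this gap. Recent guarantees for approximate lifting (Luttermann et al. 2025; 2026) use the distance of Chan and Darwiche (2005), which also accumulates over all perturbed factors. Better dependence on network size is available under Dobrushin's condition (Chen, Peng, and Liu 2018), convergent couplings (Liu 2021), or strong spatial mixing (Lin, Smith, and Zhao 2026). These assumptions limit long-range dependence, which relational models with even moderate weights can exhibit. Kiddon and Domingos also give a second bound, computed during belief propagation, but it measures error relative to belief propagation and not to exact inference.

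In this paper, we first determine the worst case. Under the original hypotheses we give an interval for each true marginal, whose upper endpoint is optimal when it is below $1-\gamma$ and whose lower endpoint is optimal when it is above $\gamma$. We then show that this worst case is fragile. The original argument needs the worlds that survive pruning to have probability near one. We need only that their log-probability be small per atom, and we bound it using quantities local to the pruned atoms. This yields three guarantees:

- for the average marginal of any set of atoms, outside a small set of shifts of their unit weights;
- for the root-mean-square error, after a suitable small change of the unit weights;
- for each single atom of an attractive model, outside a small set of uniform shifts.

When the local quantities are bounded, and the set in the first guarantee holds a constant fraction of the atoms, none of the three depends on the domain size or the number of levels.

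Our tools have established sources. Excluding a small set of inputs follows smoothed analysis (Spielman and Teng 2004). Dario, Harel, and Peled (2021, Proposition 7.3) quantified the fact that close convex functions have close derivatives at most points, and used it to study boundary effects in spin systems. One step of our Theorem 2 is a version of that fact. Theorem 3 uses variational arguments in the style of Brøndsted and Rockafellar (1965) and Borwein and Preiss (1987). Theorem 4 uses Holley's (1974) inequality, and the idea of offsetting a change in interactions by an external field appears in Warfheimer (2010). Our contributions are the estimates that make these tools apply to adaptive, multilevel pruning, the resulting guarantees, and the lower bounds.

The next two sections review CFPI and define our parameters. We then state the error bounds, relate them to weight learning, and give the lower bounds.

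## Background

A *Markov logic network* (MLN) attaches weights to first-order clauses (Domingos and Lowd 2009). We fix the constants and the evidence, which may be arbitrary, and condition on the evidence throughout. This leaves $n$ ground atoms, worlds $\mathbf x\in\{0,1\}^n$, and $m$ ground clauses $g_j(\mathbf x)\in\{0,1\}$. We write $P(x_i)$ for the probability that atom $x_i$ is true. The *unit weight* of $x_i$ is the weight of the clause consisting of $x_i$ alone.

Each level $k=1,\dots,K$ of a type hierarchy gives the ground clauses finite weights $w^k$. These define
$$H_k(\mathbf x)=\sum_j w^k_jg_j(\mathbf x),\qquad P_k(\mathbf x)\propto e^{H_k(\mathbf x)}.$$
The *target* is the finest model, $P=P_K$.

A *run* of CFPI begins with the set $A_0$ of all worlds. At level $k$, a base algorithm *Infer()* estimates the marginal of every remaining atom under
$$Q_k=P_k(\cdot\mid A_{k-1})$$
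with error at most $\delta$. If $k<K$, atoms with estimates at most $\gamma$ are fixed to false, and atoms with estimates at least $1-\gamma$ are fixed to true. We let $n_k$ count these atoms, and let $A_k$ be the set of worlds consistent with all decisions so far. The output $\hat p_i$ is the last estimate made for $x_i$. Its error $\epsilon(x_i)$ is its distance from the target's marginal.

We write $A=A_{K-1}$, $n_*=\sum_{k<K}n_k$, and $\eta=\gamma+\delta$, and assume $\gamma>0$ and $\eta<1/2$. With $\Delta_k=\|w^k-w^K\|_\infty$, the bound of Kiddon and Domingos for an atom pruned at level $k$ is
$$\epsilon(x_i)\le\eta\Big(e^{2m\Delta_k}+\sum_{l<k}n_le^{2m\Delta_l}\Big).$$
For an unpruned atom they state $\epsilon(x_i)\le\eta(1+\hat p_i)\sum_{l<K}n_le^{2m\Delta_l}$. This second inequality needs an additive $\delta$, since *Infer()* can err when nothing is pruned.

## Representation

We describe a run by how far its weights move and by how strongly its pruned atoms depend on the others.

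**Definition 1** The *weight error* at level $k$ is $D_k=\|w^k-w^K\|_1\le m\Delta_k$. The *refinement length* is $R=\sum_{k<K}\|w^{k+1}-w^k\|_1$.

**Definition 2** Let $\ell_i^k(\mathbf x)$ be the log-odds of $x_i$ under $P_k$ given all other atoms. Taking maxima over the pruned atoms $x_i$, each at the level $k$ where it is pruned, set
$$L=\max_{i,\mathbf x,\mathbf x'}\big(\ell_i^k(\mathbf x)-\ell_i^k(\mathbf x')\big),\qquad \kappa=\max_{i,\mathbf x}\big|\ell_i^k(\mathbf x)-\ell_i^K(\mathbf x)\big|.$$
Both are zero if nothing is pruned. Let $\beta=\eta e^{L+\kappa}$. The *cost* of the run is
$$\Lambda=\min\big\{R+n_*\eta(L+2),\ \ 2n_*\beta\big\}.$$

**Definition 3** Let $J_{ij}$ be the largest absolute change in $\ell^K_i$ caused by flipping $x_j$, and let $J=\max_i\sum_{j\ne i}J_{ij}$. The target is *attractive* if every $\ell_i^K$ is nondecreasing in the other atoms.

**Definition 4** For $h\in\mathbb R^n$, the *shifted model* is $P^h(\mathbf x)\propto P(\mathbf x)e^{h\cdot\mathbf x}$. We write $\mathbf 1_C$ for the indicator vector of a set $C$ of atoms. A *uniform shift* has $h=t\mathbf 1$.

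The parameters $L$, $\kappa$, and $J$ are local. Suppose each atom occurs in at most $d$ ground clauses of length at most $c$, and non-unit clauses have weights in $[-W,W]$ at all levels. Then $L\le dW$, $\kappa\le d\max_k\Delta_k$, and $J\le cdW$. Unit weights do not enter $L$ or $J$. In dense networks with unscaled weights these parameters can grow with the domain, and then the first expression in $\Lambda$, which has no exponential, can be much the smaller. A model is attractive if, for example, the evidence reduces its clauses to unit clauses and positively weighted implications $x_i\Rightarrow x_j$.

Our examples are given as ground distributions, which loses no generality. A positive distribution is an MLN with one clause excluding each world. Any sequence of weights also comes from a type hierarchy. Make the atoms unary predicates of a constant at the bottom of a chain of types, fix the atoms of all other constants by evidence, and give successive refinements the weights $w^{k+1}-w^k$.

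## Coarse-to-Fine Inference

Our first theorem makes no assumptions beyond those of the original. Define
$$\tau_k(u)=\frac{u}{u+(1-u)e^{D_k}}\quad(0\le u\le1),\qquad a_k=\prod_{l\le k}\tau_l(1-n_l\eta),$$
with $\tau_k(u)=0$ for $u<0$ and $a_0=1$.

**Theorem 1** *If the output for $x_i$ is produced at level $k$, then*
$$a_{k-1}\,\tau_k(\hat p_i-\delta)\ \le\ P(x_i)\ \le\ 1-a_{k-1}\,\tau_k(1-\hat p_i-\delta).$$
*In particular,*
$$\epsilon(x_i)\le\eta\Big(e^{D_k}+\sum_{l<k}n_le^{D_l}\Big)\quad\text{if $x_i$ is pruned at level $k$,}$$
$$\epsilon(x_i)\le\delta+\eta\sum_{l<K}n_le^{D_l}\quad\text{if $x_i$ is not pruned.}$$
*Conversely, fix $\gamma$, $\delta$, integers $n_1,\dots,n_{k-1}\ge1$, errors $D_1,\dots,D_k$ (with $D_K=0$), and an output $\hat p_i\in(0,1)$ that level $k$ can return. If the upper endpoint is below $1-\gamma$, it is the supremum of $P(x_i)$ over runs with these parameters. If the lower endpoint is above $\gamma$, it is the infimum.*

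(The appendix contains all proofs.) Since $D_k\le m\Delta_k$, each exponential in the earlier bound is replaced by at most its square root. The converse shows that these parameters cannot support a guarantee independent of network size. The local parameters give more information.

**Proposition 1** *In every run, each pruned atom has error at most $\beta$, and $P(A)\ge e^{-\Lambda}$.*

This already gives $\epsilon(x_i)\le\delta+2n_*\beta$ for unpruned atoms, with no $m$ in the exponent. The factor $n_*$ remains because pruning many atoms can discard nearly all the probability. However, if conditioning on an event of probability $e^{-\Lambda}$ substantially moves the average of $N\gg\Lambda$ atoms, then a small shift in their unit weights must move it too. That average is monotone in the shift and lies in $[0,1]$, so it can be this sensitive only rarely.

**Theorem 2** *Let $P$ be any MLN and $C$ any set of $N$ atoms. Let $p_C(t)$ be their average marginal under $P^{t\mathbf 1_C}$, and let $\hat p_C$ be their average output.*

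*(a) For every run with target $P$ and every $s>0$,*
$$p_C(-s)-\eta-\frac{\Lambda}{sN}\ \le\ \hat p_C\ \le\ p_C(s)+\eta+\frac{\Lambda}{sN}.$$

*(b) For every $\theta>0$ there is a set $X\subset\mathbb R$ of Lebesgue measure at most $\theta$, depending only on $P$, $C$, and $\theta$, such that for all $t\notin X$, every run with target $P^{t\mathbf 1_C}$ satisfies*
$$|\hat p_C-p_C(t)|\ \le\ \eta+2\sqrt{\frac{\Lambda}{\theta N}}.$$

A single exceptional set serves for all hierarchies, coarse weights, thresholds, and inference errors. If $L$, $\kappa$, and $n/N$ are bounded, the error is $O(\eta+\sqrt{\eta/\theta})$ however many atoms are pruned. Part (a) has no exceptions. Applied to two runs, with targets $P^{s\mathbf 1_C}$ and $P^{-s\mathbf 1_C}$, it gives certified upper and lower bounds on $p_C(0)$ at the given weights.

Lifted inference is designed for models with large symmetric classes of atoms. Suppose $C$ is an *orbit* of a group of permutations preserving $P$, and the run gives its atoms equal outputs. Their true marginals are equal too, so Theorem 2 bounds the error of each one.

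**Corollary 1** *Suppose such a group has $r$ orbits. Shift the unit weights of each orbit by a common random amount, independently across orbits and with densities at most $\phi$. If the run on the shifted model always has cost at most $\bar\Lambda$ and equal outputs within orbits, then*
$$\mathbb E\Big[\frac1n\sum_i\epsilon(x_i)\Big]\le\eta+4\sqrt{\frac{\phi\, r\bar\Lambda}{n}}.$$

Evidence can destroy all symmetry. Even then, every model is close to one on which all low-cost runs are accurate for most individual atoms.

**Theorem 3** *Let $P$ be any MLN and let $s>0$.*

*(a) There is an $h\in[-s,s]^n$, depending only on $P$ and $s$, such that for all $\rho\ge0$ and $u\in[-\rho,\rho]^n$, every run with target $P^{h+u}$ satisfies*
$$\Big(\frac1n\sum_i\epsilon(x_i)^2\Big)^{1/2}\le\eta+\frac{2\rho}{s}+\sqrt{\frac{\Lambda}{sn}}.$$

*(b) For every run with target $P$ there is an $h'\in[-s,s]^n$ such that*
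$$\frac1n\sum_i\big|\hat p_i-P^{h'}(x_i)\big|\le\eta+\frac{\Lambda}{sn}.$$

Because $\Lambda/n\le2\beta$, both errors are controlled by local parameters. These are existence statements, and we do not give an efficient way to find $h$ or $h'$.

For attractive models we obtain a tighter bound. It holds for each atom, needs no symmetry, and is linear in $\eta$.

**Theorem 4** *Let $P$ be attractive, and let $p_i(t)=P^{t\mathbf 1}(x_i)$. In every run with target $P$, each unpruned atom satisfies*
$$p_i(-J\beta)-\delta\ \le\ \hat p_i\ \le\ p_i(J\beta)+\delta.$$
*Moreover, for each atom $x_i$ and each $\theta>0$ there is a set $X_i\subset\mathbb R$ of measure at most $\theta$ such that for all $t\notin X_i$, every run with target $P^{t\mathbf 1}$ that leaves $x_i$ unpruned satisfies*
$$\epsilon(x_i)\le\delta+\frac{2J}{\theta}\,\eta\,e^{L+\kappa}.$$

This has the form of the original guarantee, with $2J/\theta$ in place of the number of pruned atoms and $L+\kappa$ in place of $2m\Delta_k$. There is no requirement that $J$ be small.

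## Coarse-to-Fine Learning

The learning method of Kiddon and Domingos fits the weight of each refined clause as an increment to the weights of its ancestors. If refined clause $c$ has increment $w_c$ and $N_c$ groundings, then $R\le\sum_cN_c|w_c|$. An L1 penalty weighted by the number of groundings therefore directly controls the cost of a run.

For example, Theorem 2(b) gives error at most $\varepsilon$ outside its exceptional set whenever
$$R\le\frac{\theta\varepsilon^2N}{32}\qquad\text{and}\qquad\eta\le\min\Big\{\frac\varepsilon2,\ \frac{\theta\varepsilon^2N}{32\,n(L+2)}\Big\}.$$
If $L$ and $n/N$ are bounded, the threshold can stay fixed while the total refinement weight grows linearly with the network. For unpruned atoms, the earlier bound requires $\eta\le\varepsilon/n_*$, and also $2m\Delta_k\le\log(\varepsilon/\eta)$ at every level that prunes.

## Lower Bounds

The rates in Theorems 2 and 4 cannot be improved, even with two levels and exact inference.

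**Theorem 5** *The following hold with $K=2$ and $\delta=0$.*

*(a) For every $\theta>0$ there are arbitrarily small $\sigma>0$, and for each of them arbitrarily large $N$, with the following property. For some MLN with an orbit $C$ of $N$ atoms, and a set of $t$ of measure greater than $\theta$, a run with target $P^{t\mathbf 1_C}$ has error at least $\frac13\sqrt{\sigma/\theta}$ on every atom of $C$. This can be achieved with $\gamma=\sigma$, $n_*=N$, $L\le1$, and $R=0$. It can also be achieved with any fixed $\gamma<1/8$, $n_*=1$, and $R=\sigma N$.*

*(b) There is a constant $c>0$ such that for all $\gamma\le1/20$ and integers $1\le N\le1/\gamma$, some attractive MLN with $J\le17$ has $N$ unpruned atoms with error at least $cN\gamma$ at every uniform shift $|t|\le1/N$. The runs have $L\le1$ and $\kappa=R=0$.*

*(c) For every $\gamma<e^{-11}$ there is an MLN with $J\le17$ whose mean error $\frac1n\sum_i\epsilon(x_i)$ is at least $1/7$ at every uniform shift $|t|\le1$. The runs have $L\le1$ and $\kappa=R=0$.*

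In both versions of part (a), $\Lambda\le3\sigma N$, so the error is at least $\frac16\sqrt{\Lambda/(\theta N)}$. Thus the square root in Theorem 2 is necessary, and pruning and weight error can each produce it. These examples have strong interactions among the unpruned atoms, as Theorem 2 permits.

Part (b), with $\theta=1/N$, matches Theorem 4 up to a constant. Taking $N$ near $1/\gamma$ also shows that exceptional shifts really occur under bounded interactions. Part (c) shows that, without symmetry or attractiveness, a generic uniform shift does not make individual marginals accurate.

## Conclusion and Future Work

We sharpened the worst-case analysis of CFPI and showed that its dependence on network size is unavoidable under the original hypotheses. With bounded local parameters, that dependence disappears at most shifts of the unit weights, both for averages over a constant fraction of the atoms and for single atoms of attractive models. It also disappears in root-mean-square error at suitable weights near any given model. We have not determined the optimal dependence on $L$ and $\kappa$, or whether Theorem 3 is tight. Finding the stabilizing shift of Theorem 3 efficiently is a further open problem.

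## Appendix: Proofs of Theorems

### Proof of Theorem 1

The values of $H_K-H_k$ lie in an interval of length $D_k$. Hence the odds of any event under $P(\cdot\mid A_{k-1})$ are at least $e^{-D_k}$ times its odds under $Q_k$, as in Chan and Darwiche (2005). That is,
$$P(B\mid A_{k-1})\ge\tau_k(Q_k(B)).\tag{1}$$
Each atom pruned at level $l$ contradicts its assigned value with $Q_l$-probability at most $\eta$, so $Q_l(A_l)\ge1-n_l\eta$. By (1) and the chain rule, $P(A_{k-1})\ge a_{k-1}$. Thus $P(B)\ge a_{k-1}\tau_k(Q_k(B))$. Taking $B=\{x_i=1\}$ and $B=\{x_i=0\}$ gives the interval.

For $u\ge0$ we have $1-\tau_l(1-u)\le ue^{D_l}$, so $1-a_{k-1}\le\eta\sum_{l<k}n_le^{D_l}$. If $x_i$ is pruned to false, both $P(x_i)$ and $\hat p_i$ lie in $[0,\,1-a_{k-1}+\eta e^{D_k}]$. Pruning to true is symmetric. If $x_i$ is unpruned, then $\epsilon(x_i)\le\delta+1-P(A)$. This proves the two error bounds.

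For the converse, suppose $b=a_{k-1}\tau_k(1-\hat p_i-\delta)>\gamma$. In particular $n_l\eta<1$ for $l<k$. Use blocks $Y_1,\dots,Y_{k-1}$ of $n_1,\dots,n_{k-1}$ atoms, followed by $x_i$, and fix a small $\xi>0$. Let $\nu_l$ choose a uniformly random assignment to $Y_l$ with exactly one true atom with probability $1-\xi$, and a uniformly random nonzero assignment otherwise. Its atoms have a common marginal $\pi_l\ge1/n_l$, which tends to $1/n_l$ as $\xi\to0$. Put $c_l=\eta/\pi_l<1$.

Define a positive distribution $P$ by generating the blocks in order:

- If all earlier blocks are zero, $Y_l$ is zero with probability $\tau_l(1-c_l)$ and is otherwise drawn from $\nu_l$.
- After the first nonzero block, all later atoms, including $x_i$, are independently true with probability $1-\xi$.
- If all blocks are zero, $x_i$ is false with probability $\tau_k(1-\hat p_i-\delta)$.

For $l<k$, obtain $P_l$ from $P$ by lowering the weight of the clause $\bigvee Y_l$ by $D_l$. Given that earlier blocks are zero, $Y_l$ is then nonzero with probability $c_l$, and each of its atoms has marginal $\eta$. Let *Infer()* report $\gamma$ for these atoms and exact marginals for later ones.

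In the limit $\xi\to0$, each later atom is true with probability greater than $n_l\eta\ge\gamma$. It is false with probability at least that of the all-false world, which is at least $b>\gamma$ because $\tau_l(u)\le u$. So for small $\xi$, exactly $Y_l$ is pruned at level $l$.

Obtain $P_k$ from $P$ by lowering the unit weight of $x_i$ by $D_k$. Then $Q_k(x_i)=\hat p_i+\delta$, so *Infer()* may report $\hat p_i$. Finally, $P(x_i)\to1-b$ as $\xi\to0$. Negating $x_i$ gives the claim for the lower endpoint. □

### Proof of Proposition 1

Relabel truth values so that every pruned atom is fixed to false. Let $x_i$ be pruned at level $k$, and put $q_i=Q_k(x_i)\le\eta$. The odds $q_i/(1-q_i)$ are a weighted average of values of $e^{\ell_i^k}$. Therefore, in every world,
$$e^{\ell_i^k}\le e^L\frac{q_i}{1-q_i},\qquad e^{\ell_i^K}\le\frac{\beta}{1-\eta}.\tag{2}$$
Since $\beta\ge\eta$, it follows that
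$$P(x_i=1\mid\text{all other atoms})\le\frac{\beta}{1-\eta+\beta}\le\beta.\tag{3}$$
Thus $P(x_i)$ and $\hat p_i$ both lie in $[0,\beta]$, which proves the first claim. By (2), $x_i$ is false with probability at least $1/(1+2\beta)$ under any conditioning on other atoms. The chain rule gives $P(A)\ge e^{-2n_*\beta}$.

For the other expression in $\Lambda$, view $Q_k$ as a positive distribution on the atoms remaining at level $k$. Let $B$ be the set pruned at that level, and let $\mathbf x^0$ be $\mathbf x$ with $B$ set to false. Flipping the atoms of $B$ one at a time and using (2) gives
$$Q_k(\mathbf x)\le Q_k(\mathbf x^0)\prod_{i\in B}\Big(\frac{e^Lq_i}{1-q_i}\Big)^{x_i}.$$
The function
$$Q'(\mathbf x)=\frac{Q_k(\mathbf x^0)}{Q_k(A_k)}\prod_{i\in B}q_i^{x_i}(1-q_i)^{1-x_i}$$
is a probability distribution, so
$$0\le\mathrm{KL}(Q_k\,\|\,Q')\le\log Q_k(A_k)+\sum_{i\in B}\big(Lq_i-\log(1-q_i)\big).$$
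As $-\log(1-q)\le2q$ on $[0,1/2]$, we obtain $Q_k(A_k)\ge e^{-n_k\eta(L+2)}$.

It remains to combine the levels. For a set of worlds $E$, let $Z_k(E)=\sum_{\mathbf x\in E}e^{H_k(\mathbf x)}$. Put $r_{k,k'}=\sum_j\max\{w_j^k-w_j^{k'},0\}$, so that $Z_{k'}(E)\ge e^{-r_{k,k'}}Z_k(E)$. Then
$$Z_{k+1}(A_k)\ge e^{-r_{k,k+1}}\,Q_k(A_k)\,Z_k(A_{k-1}),\qquad Z_1(A_0)\ge e^{-r_{K,1}}Z_K(A_0).$$
Chaining these inequalities yields
$$-\log P(A)\le r_{K,1}+\sum_{k<K}r_{k,k+1}+n_*\eta(L+2).$$
The $r$ terms give the total decrease of the weights around the closed path $w^K,w^1,\dots,w^K$. This is half the path's $\ell_1$ length, and that length is at most $2R$. □

### Proof of Theorem 2

Let $F(h)=\log\mathbb E_P[e^{h\cdot\mathbf x}]$. This function is convex, and $\nabla F(h)$ is the vector of marginals of $P^h$. For a run with target $P^h$, let $q$ be the vector of marginals of $P^h(\cdot\mid A)$. Then $|\hat p_i-q_i|\le\eta$ for every atom, pruned or not. Restricting the expectation to $A$, and applying Jensen's inequality and Proposition 1, gives
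$$F(h+v)-F(h)\ge v\cdot q-\Lambda\qquad\text{for all }v\in\mathbb R^n.\tag{4}$$
Let $q_C$ be the average of $q$ over $C$. With $h=t\mathbf 1_C$ and $v=u\mathbf 1_C$, (4) becomes
$$u\,q_C\le\frac\Lambda N+\int_0^up_C(t+y)\,dy.\tag{5}$$
By convexity, $p_C$ is nondecreasing. Taking $t=0$ and $u=\pm s$ proves (a).

For (b) we use a standard fact. If $p:\mathbb R\to[0,1]$ is continuous and nondecreasing, then for all $t$ outside a set of measure at most $\theta$,
$$|p(t+u)-p(t)|\le\frac{2|u|}{\theta}\qquad\text{for all }u.\tag{6}$$
To verify it, recall the rising sun lemma (Riesz 1932). For continuous $f$ on $[-T,T]$, the interior points $t$ with $f(t')>f(t)$ for some $t'\in(t,T]$ form a disjoint union of open intervals $(a,b)$, each with $f(a)\le f(b)$. For $f(t)=p(t)-2t/\theta$, each interval has length at most $\frac\theta2(p(b)-p(a))$, so the total length is at most $\theta/2$. Letting $T\to\infty$ handles $u>0$. The same argument for $1-p(-t)$ handles $u<0$.

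Let $X$ be the exceptional set for $p_C$. For $t\notin X$, (5) and (6) give
$$u\,(q_C-p_C(t))\le\frac\Lambda N+\frac{u^2}{\theta}\qquad\text{for all }u.$$
Choosing $u=\theta(q_C-p_C(t))/2$ yields $(q_C-p_C(t))^2\le4\Lambda/(\theta N)$. □

### Proof of Corollary 1

Consider an orbit of size $N$, and condition on the shifts of the other orbits. Put $z_0=2\sqrt{\phi\bar\Lambda/N}$. A set of shifts of measure $\theta$ has probability at most $\phi\theta$. So by Theorem 2(b), the common error on the orbit exceeds $\eta+z$ with probability at most $\min\{1,z_0^2/z^2\}$. Integrating bounds its expectation by $\eta+2z_0$. Now average over atoms, using the fact that the square roots of the orbit sizes sum to at most $\sqrt{rn}$. □

### Proof of Theorem 3

(a) Let $h$ maximize
$$F(h)-\frac12\sum_ih_i-\frac{\|h\|_2^2}{4s}$$
over $\mathbb R^n$. A maximizer exists because $F$ grows at most linearly. With $\mu=\nabla F(h)$, stationarity gives $h_i=2s(\mu_i-\frac12)\in[-s,s]$. Global maximality then gives
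$$F(h+v)\le F(h)+v\cdot\mu+\frac{\|v\|_2^2}{4s}\qquad\text{for all }v.$$
For a run with target $P^{h+u}$, (4) and convexity give
$$F(h+v)\ge F(h+u)+(v-u)\cdot q-\Lambda\ge F(h)+u\cdot\mu+(v-u)\cdot q-\Lambda.$$
Together these imply
$$(v-u)\cdot(q-\mu)\le\Lambda+\frac{\|v\|_2^2}{4s}.$$
Take $v=2s(q-\mu)$ and put $\zeta=\|q-\mu\|_2$. Then $s\zeta^2\le\Lambda+\|u\|_2\zeta$, and hence $\zeta\le\|u\|_2/s+\sqrt{\Lambda/s}$.

The same argument, with $A$ replaced by all worlds and $\Lambda$ by 0, shows that the marginals of $P^{h+u}$ are within Euclidean distance $\|u\|_2/s$ of $\mu$. The claim follows from the triangle inequality, since $\|\hat p-q\|_2\le\eta\sqrt n$ and $\|u\|_2\le\rho\sqrt n$.

(b) The function $G(v)=v\cdot q-F(v)$ is concave, vanishes at 0, and is at most $\Lambda$ by (4). Let $h'$ maximize it on $[-s,s]^n$. Whenever $\partial_iG(h')\ne0$, the coordinate $h'_i$ equals $s$ times the sign of that derivative. Concavity therefore gives
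$$0=G(0)\le G(h')-h'\cdot\nabla G(h')\le\Lambda-s\,\|q-\nabla F(h')\|_1.$$
Dividing by $sn$ and using $|\hat p_i-q_i|\le\eta$ completes the proof. □

### Proof of Theorem 4

We use Holley's inequality in its single-site form (Georgii, Häggström, and Maes 2001, Theorem 4.8). Let $\nu$ and $\nu'$ be positive distributions on $\{0,1\}^U$. Suppose $\nu(x_i=1\mid\mathbf z)\le\nu'(x_i=1\mid\mathbf z')$ for every $i$ and all assignments $\mathbf z\le\mathbf z'$ to $U\setminus\{i\}$. Then every increasing event is at least as likely under $\nu'$ as under $\nu$.

Let $U$ be the unpruned atoms, let $\mathbf b$ be the values assigned to the pruned atoms, and put $s=J\beta$. Take $\nu$ and $\nu'$ to be the marginals on $U$ of $P^{-s\mathbf 1}$ and $P(\cdot\mid A)$, respectively. Write $\ell_i=\ell_i^K$. Under $\nu'$, the log-odds of $x_i$ given $\mathbf z'$ are $\ell_i(\mathbf z',\mathbf b)$. Under $\nu$,
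$$\frac{\nu(x_i=0\mid\mathbf z)}{\nu(x_i=1\mid\mathbf z)}=\mathbb E\big[e^{s-\ell_i(\mathbf z,\mathbf y)}\big],$$
where the values $\mathbf y$ of the pruned atoms are drawn from $P^{-s\mathbf 1}(\cdot\mid\mathbf z,x_i=1)$. By Jensen's inequality, the log-odds under $\nu$ are at most $-s+\mathbb E[\ell_i(\mathbf z,\mathbf y)]$.

Attractiveness gives
$$\ell_i(\mathbf z,\mathbf y)\le\ell_i(\mathbf z,\mathbf b)+\sum_{j:\,b_j=0}J_{ij}\,y_j.$$
Each $y_j$ in the sum has mean at most $\beta$. This follows from (3), because a negative shift only lowers an atom's probability given all the others. Hence the log-odds under $\nu$ are at most
$$-s+\ell_i(\mathbf z,\mathbf b)+J\beta\le\ell_i(\mathbf z',\mathbf b).$$
Holley's inequality gives $p_i(-s)\le P(x_i\mid A)$. Exchanging true and false for all atoms preserves attractiveness and gives $P(x_i\mid A)\le p_i(s)$. Since $\hat p_i$ is within $\delta$ of $P(x_i\mid A)$, the first claim follows.

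Holley's inequality also shows that $p_i$ is nondecreasing. Let $X_i$ be its exceptional set in (6). The model $P^{t\mathbf 1}$ is attractive with the same $J$, so a run with this target has
$$p_i(t-J\beta)-\delta\le\hat p_i\le p_i(t+J\beta)+\delta.$$
For $t\notin X_i$, (6) gives the second claim. □

### Proof of Theorem 5

Unless stated otherwise, both levels use the target's weights, so $\kappa=R=0$.

(a) Let $M$ be a multiple of 8 large enough that $\sigma=4\theta/M^2<1/8$. Let $N\to\infty$ through multiples of $M$, and put $G=\sigma N/2$, $C=\{x_1,\dots,x_N\}$, and $S=\sum_ix_i$. Give the event $S=jN/M$ total weight $e^{-Gj^2}$ for $j=0,\dots,M$. Give every other value of $S$ total weight $e^{-N^2}$, and make worlds with the same $S$ equally likely. Let $g(\mathbf x)=1$ if $S=jN/M$ with $j$ even, and $g(\mathbf x)=0$ otherwise.

Under a fixed shift $t=\sigma Mu$, the weight of index $j$ is proportional to $e^{-G(j-u)^2}$, and the other values of $S$ are negligible. Consider the shifts with $0<|u-j_0|<1/2$ for some even $j_0\in[M/4,3M/4]$. Their measure is $(M/4+1)\sigma M>\theta$. For each of them, the marginals on $C$ tend to $j_0/M$.

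If the distribution is multiplied by $e^{-Gg}$, it concentrates instead on the minimizer of $(j-u)^2+\mathbf 1[j\text{ even}]$. This is the odd integer nearest to $u$, so the marginals tend to $(j_0\pm1)/M$. Both limits lie in $[1/8,7/8]$, and they differ by $1/M=\frac12\sqrt{\sigma/\theta}$. We make pruning perform this multiplication in two ways.

First, take $\gamma=\sigma$ and add $N$ atoms $y_i$, independent given $\mathbf x$, with
$$P(y_i=0\mid\mathbf x)=e^{-\sigma(1+g(\mathbf x))/2}.$$
Each has marginal below $\gamma$, so for large $N$ exactly these atoms are pruned. Their log-odds have range $\log(1+e^{\sigma/2})\le1$. Setting them to false multiplies the law of $\mathbf x$ by a constant times $e^{-Gg}$.

Second, take any $\gamma<1/8$ and add one atom $y$, whose log-odds given $\mathbf x$ are $G$ if $g=1$ and $-G$ if $g=0$. At the coarse level, lower its unit weight by $2G$, so that $R=\sigma N$. Its coarse log-odds are at most $-G$, so it is pruned for large $N$. The coarse law of $\mathbf x$ is proportional to the target law times $(1+o(1))e^{-Gg}$, so no atom of $C$ is pruned. Setting $y$ to false again multiplies the target law by a constant times $e^{-Gg}$.

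In both cases the error tends to $\frac12\sqrt{\sigma/\theta}$ at each of the chosen shifts. For large $N$, the stated properties therefore hold on a subset of measure greater than $\theta$.

For (b) and (c), we attach an atom $y_i$ to $x_i$ by the factor $(\gamma2^{x_i}/8)^{y_i}$. Under a uniform shift $|t|\le1$, the conditional odds of $y_i$ are at most $e\gamma/4<\gamma$, so it is pruned. Its log-odds have range $\log2$. Summing out $y_i$ adds
$$\psi=\log\frac{1+e^t\gamma/4}{1+e^t\gamma/8}\in[\gamma/25,\ \gamma]$$
to the unit weight of $x_i$, where the bounds use $\gamma\le1/20$. Pruning $y_i$ removes this contribution.

(b) Let $S=\sum_{i\le N}x_i$ and $\Sigma=2S-N$. Give $\mathbf x$ the weight $e^{2\Sigma^2/N}$ and attach a $y_i$ to each $x_i$. The model is attractive, and $J\le16+\log2$.

Let $f(u)$ be the marginal of $x_i$ under the weight $e^{2\Sigma^2/N+uS}$, so that $f'(u)=\mathrm{Var}_u(S)/N$. At $u=0$, $\Sigma$ has mean zero and
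$$\Pr(|\Sigma|\le N/2)\le2^Ne^{-3N/2}<1/2.$$
Hence $\mathrm{Var}_0(S)\ge N^2/32$. For $|u|\le2/N$, the density relative to $u=0$ is at least $e^{-2}$. It follows that $f'(u)\ge N/(32e^2)$, and that $f(u)$ and $1-f(u)$ are both at least $e^{-2}/2>\gamma$.

For $|t|\le1/N$, both $t$ and $t+\psi$ lie in this range. So no $x_i$ is pruned, and each has error
$$f(t+\psi)-f(t)\ge\frac{N\gamma}{800e^2}.$$

(c) Use atoms $x_i$ and $x_i'$ for $i\le N$, with $\Sigma=\sum_i(x_i-x_i')$ and weight $e^{4\Sigma^2/N}$. Attach a $y_i$ to each $x_i$, but none to $x'_i$. Then $n=3N$ and $J\le16+\log2$. For $|t|\le1$, the conditional log-odds of $x_i$ and $x_i'$ lie in $[-10,10]$, so these atoms are not pruned. After the $y_i$ are pruned, the model is invariant under exchanging $\mathbf x$ and $\mathbf x'$. Thus $x_i$ and $x_i'$ receive equal outputs.

In the target with the $y_i$ summed out, the unit weights are $t+\psi$ on $\mathbf x$ and $t$ on $\mathbf x'$. Each world with $|\Sigma|\le N/2$ has at most $e^{-3N+|t|N}$ times the weight of the world with $\Sigma=N$. These worlds therefore have total probability at most $4^Ne^{-2N}$. Each world with $\Sigma<-N/2$ has at most $e^{-\psi N/2}$ times the weight of its exchanged world.

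Hence $\mathbb E[\Sigma]\ge(\frac12-o(1))N$ as $N\to\infty$, uniformly in $|t|\le1$. Since the outputs for $x_i$ and $x_i'$ agree, the errors sum to at least $\mathbb E[\Sigma]$. Their mean over the $3N$ atoms is at least $1/7$ for large $N$. □

## References

Borwein, J. M., and Preiss, D. 1987. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the American Mathematical Society* 303:517–527.

Brøndsted, A., and Rockafellar, R. T. 1965. On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society* 16:605–611.

Chan, H., and Darwiche, A. 2005. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning* 38(2):149–174.

Chen, J.; Peng, J.; and Liu, Q. 2018. Efficient localized inference for large graphical models. In *Proceedings of IJCAI*.

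Dario, P.; Harel, M.; and Peled, R. 2021. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

Domingos, P., and Lowd, D. 2009. *Markov Logic: An Interface Layer for Artificial Intelligence*. Morgan & Claypool.

Georgii, H.-O.; Häggström, O.; and Maes, C. 2001. The random geometry of equilibrium phases. In *Phase Transitions and Critical Phenomena*, volume 18. Academic Press. 1–142.

Holley, R. 1974. Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36:227–231.

Kiddon, C., and Domingos, P. 2011. Coarse-to-fine inference and learning for first-order probabilistic models. In *Proceedings of AAAI*.

Lin, N.; Smith, A.; and Zhao, Y. Q. 2026. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Liu, K. 2021. From coupling to spectral independence and blackbox comparison with the down-up walk. arXiv:2103.11609.

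Luttermann, M.; Speller, J.; Gehrke, M.; Braun, T.; Möller, R.; and Hartwig, M. 2025. Approximate lifted model construction. In *Proceedings of IJCAI*.

Luttermann, M.; Speller, J.; Braun, T.; Gehrke, M.; and Möller, R. 2026. Lifted model construction under approximate commutativity. arXiv:2608.24713.

Petrov, S., and Klein, D. 2007. Learning and inference for hierarchically split PCFGs. In *Proceedings of AAAI*, 1663–1666.

Riesz, F. 1932. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society* 7:10–13.

Singla, P., and Domingos, P. 2008. Lifted first-order belief propagation. In *Proceedings of AAAI*, 1094–1099.

Spielman, D. A., and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51(3):385–463.

Warfheimer, M. 2010. Stochastic domination for the Ising and fuzzy Potts models. arXiv:1003.3722.

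Weiss, D., and Taskar, B. 2010. Structured prediction cascades. In *Proceedings of AISTATS*, 916–923.
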